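\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,framed,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\AND}{AND}
\DeclareMathOperator{\XOR}{XOR}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\err}{err}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\allowdisplaybreaks

\begin{document}

\title{The prior-free internal information complexity\\ of AND at every error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The prior-free internal information complexity of the two-bit $\AND$ function is determined for every error $0<\epsilon<1/2$, both point-wise and distributional. The point-wise case answers a problem of Braverman, Garg, Pankratov and Weinstein, who found the value at $\epsilon=0$. The answer is a two-parameter maximum of an elementary expression in the solution of one first-order differential equation, and it is approached by a buzzer protocol with false alarms. Exact values are also obtained for fixed distributions $\mu$ with $\mu_{01},\mu_{10},\mu_{11}>0$: for point-wise error when $\mu_{01}=\mu_{10}\le3\mu_{11}$, and for distributional error when the inputs are not positively correlated. As consequences, no bounded number of rounds achieves $\IC(\AND,\epsilon)$ for any $0<\epsilon<1/2$, and a small point-wise error saves $(C_*+o(1))h(\epsilon)$ bits, where $C_*\approx1.18$.
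\end{abstract}

\section{Introduction}

The information complexity of a function measures how much two players must learn about each other's inputs in order to compute it. It equals amortized communication complexity \cite{BR,Bra}, so the curve $\epsilon\mapsto\IC(f,\epsilon)$ is an interactive analogue of Shannon's rate-distortion function. The basic test case is the two-bit $\AND$ function. It underlies the information-theoretic lower bound for set disjointness \cite{BJKS}, and computing many copies of it is the problem of finding the intersection of two sets.

Without error, $\AND$ is well understood. Ma and Ishwar \cite{MI} solved the case of independent inputs. Braverman, Garg, Pankratov and Weinstein \cite{BGPW} treated all distributions and found the prior-free value $\IC(\AND,0)\approx1.4923$; see also \cite{FHLY}. They asked for the value of $\IC(\AND,\epsilon)$ \cite[Problem 1.1]{BGPW}. Later work found orders of magnitude at the two ends of the curve. Dagan, Filmus, Hatami and Li \cite{DFHL} proved that a small error saves $\Theta(h(\epsilon))$, where $h$ is the binary entropy. Li \cite{Li} proved $\IC(\AND,1/2-\epsilon)=\Theta(\epsilon^2)$, using a protocol of Braverman and Moitra \cite{BM} for the upper bound. Li also computed one external information complexity exactly at all errors, and pointed out the lack of such an example for internal information. There are general approximation procedures \cite{MI,BS} and recent exact results at zero error \cite{Wun}, but we know of no earlier determination of $\IC(\AND,\epsilon)$ for any $0<\epsilon<1/2$.

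This paper determines the whole curve. Table \ref{table:results} compares the results with earlier work.

\begin{table}[ht!]
\centering
\caption{The prior-free internal information complexity of $\AND$.}\label{table:results}
\medskip
\begin{tabular}{|c|c|c|}
\hline
quantity & earlier work & this paper\\
\hline
$\IC(\AND,\epsilon)$, point-wise error & bounds & Theorem \ref{thm:pf}\\
\hline
$\IC^D(\AND,\epsilon)$, distributional error & bounds & Theorem \ref{thm:dist}\\
\hline
$\IC(\AND,0)-\IC(\AND,\epsilon)$, $\epsilon\to0$ & $\Theta(h(\epsilon))$ \cite{DFHL} & $(C_*+o(1))h(\epsilon)$\\
\hline
$\IC(\AND,1/2-\epsilon)$, $\epsilon\to0$ & $\Theta(\epsilon^2)$ \cite{BM,Li} & $(8/\ln2+o(1))\epsilon^2$\\
\hline
\end{tabular}
\end{table}

As in \cite{DFHL,Li}, the output of a protocol is determined by its transcript. Write $\mu_{xy}=\mu(x,y)$. For $\kappa\ge0$ and $s>0$ let
\[
\mu^{\kappa,s}=\begin{pmatrix}\mu_{00}&\mu_{01}\\ \mu_{10}&\mu_{11}\end{pmatrix}
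=\frac1{1+2s+\kappa s^2}\begin{pmatrix}\kappa s^2&s\\ s&1\end{pmatrix},
\]
and put
\[
\Omega(t,a)=(1+t)\ln\frac{1+a}{1+t}-t(1+\kappa t)\ln\frac{a(1+\kappa t)}{t(1+\kappa a)}.
\]

\begin{theorem}\label{thm:pt}
Let $\kappa\ge0$, $0<s\le3$ and $0<\epsilon<1/2$, and put $t_0=s\epsilon/(1-\epsilon)$. There is a unique function $A$ on $[t_0,s]$ with $A(t)>t$ such that
\begin{equation}\label{eq:ode}
A'=-\frac{A(1+A)(1+\kappa A)}{(A-t)\bigl(1+\kappa(t+A+tA)\bigr)}\,
\ln\frac{A(1+\kappa A)(1+t)}{t(1+\kappa t)(1+A)}
\end{equation}
and
\begin{equation}\label{eq:norm}
2\int_{t_0}^s\frac{dt}{A(t)-t}=\ln\frac1{1-\epsilon}.
\end{equation}
For this function,
\begin{equation}\label{eq:main}
\IC_{\mu^{\kappa,s}}(\AND,\epsilon)=\frac{(1-\epsilon)\,\Omega(t_0,A(t_0))-\Omega(s,A(s))}{(1+2s+\kappa s^2)\ln2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:pf}
For every $0<\epsilon<1/2$, the prior-free information complexity $\IC(\AND,\epsilon)$ is the maximum of \eqref{eq:main} over $\kappa\ge0$ and $0<s\le3$.
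\end{theorem}

The value \eqref{eq:main} is approached by discretizations of the following process. A clock $t$ runs down from $s$ to $t_0$. A player holding $1$ buzzes at rate $1/(A(t)-t)$, and a player holding $0$ buzzes at rate $1/(A(t)-t)+1/t$. The first buzz ends the process with output $0$. If nobody buzzes, the output is $1$. The choice $A=\infty$, $t_0=0$ is the zero-error buzzer protocol of \cite{BGPW}. With error, the clock stops early, and \eqref{eq:ode} gives the optimal schedule of false alarms.

The same equation governs distributional error. For $0\le\kappa\le1$ and $\lambda>0$, let $W_{\kappa,\lambda}$ be the function \eqref{eq:W} of Section \ref{sec:lb} with $\tau=1$ and $c=\kappa$. It is an elementary integral whose limits are given by two elementary equations and by \eqref{eq:ode}.

\begin{theorem}\label{thm:dist}
Let $0<\epsilon<1/2$.
\begin{itemize}
\item[(1)] If $\mu_{01},\mu_{10},\mu_{11}>0$ and $\kappa=\mu_{00}\mu_{11}/(\mu_{01}\mu_{10})\le1$, then
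\[
\IC_\mu(\AND,\mu,\epsilon)=\frac1{\ln2}\sup_{\lambda>0}\left[\lambda(\mu_{11}-\epsilon)-\mu_{11}W_{\kappa,\lambda}\Bigl(\frac{\mu_{01}}{\mu_{11}},\frac{\mu_{10}}{\mu_{11}}\Bigr)\right].
\]
\item[(2)] The maximum over all distributions is
\[
\IC^D(\AND,\epsilon)=\frac1{\ln2}\ \sup_{\lambda>0,\ s>0,\ 0\le\kappa\le1}\left[\frac{\lambda-W_{\kappa,\lambda}(s,s)}{1+2s+\kappa s^2}-\lambda\epsilon\right].
\]
\end{itemize}
\end{theorem}

For product distributions, Theorems \ref{thm:pt} and \ref{thm:dist}(1) also give the external information complexity.

The lower bounds use the method of \cite{MI,BGPW}: a protocol is a bi-martingale in the sense of Aumann and Hart \cite{AH}, and a separately concave function bounds the information it can conceal. At zero error, the posteriors at which a protocol may stop are known in advance. With error they form regions whose boundaries have to be found. We find them by requiring first derivatives to match, as in the smooth-fit principle of optimal stopping. Concavity can then be verified without solving \eqref{eq:ode}. It reduces to bounds on the slopes of the boundaries, and these follow from the inequality between the geometric and logarithmic means. Two further arguments show that the distributions covered include the hardest ones.

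Section \ref{sec:def} contains definitions and inequalities. Section \ref{sec:lb} constructs the concave function and the matching protocols. Point-wise error is treated in Section \ref{sec:pt} and distributional error in Section \ref{sec:dist}. Section \ref{sec:cons} treats bounded rounds and the two ends of the curve, and records the much simpler answer for $\XOR$. Section \ref{sec:open} lists open problems.

\section{Information complexity and some inequalities}\label{sec:def}

\subsection{Notation}

A protocol $\pi$ is a finite binary protocol tree with private coins and with outputs at the leaves. Public coins can be tossed and announced by Alice at no cost in information. Let $P_{xy}$ be the law of the transcript $\Pi$ on input $xy$, and let $p_{xy}$ be the probability of output $1$. For $XY\sim\mu$,
\[
\IC_\mu(\pi)=I(\Pi;X|Y)+I(\Pi;Y|X),\qquad \IC^\ext_\mu(\pi)=I(\Pi;XY).
\]
One has $\IC_\mu(\pi)\le\IC_\mu^\ext(\pi)$, with equality for product distributions \cite{BBCR}. The infimum of $\IC_\mu(\pi)$ over protocols that err with probability at most $\epsilon$ on every input is $\IC_\mu(f,\epsilon)$. The infimum over protocols whose average error $\err_\mu(\pi)$ is at most $\epsilon$ is $\IC_\mu(f,\mu,\epsilon)$. Both are convex in $\epsilon$, since protocols can be mixed. Their maxima over $\mu$ are $\IC(f,\epsilon)$ and $\IC^D(f,\epsilon)$. The external versions are defined in the same way.

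These quantities are in bits, but the proofs use nats. We write $\cI_\mu(\pi)=\ln2\cdot\IC_\mu(\pi)$ and take the divergence $D$ with natural logarithms. Then
\begin{equation}\label{eq:var}
\cI_\mu(\pi)=\min_{M_0,M_1,M_0',M_1'}\ \sum_{xy}\mu_{xy}\bigl(D(P_{xy}\|M_x)+D(P_{xy}\|M'_y)\bigr),
\end{equation}
where the minimum is attained by the laws of $\Pi$ given $X=x$ and given $Y=y$. In particular $\cI_\mu(\pi)$ is concave in $\mu$. It is also continuous, so $\IC_\mu(\AND,\epsilon)$ is concave and upper semicontinuous in $\mu$. It is unchanged by exchanging the players. Hence it has a maximizer that is \emph{symmetric}, meaning $\mu_{01}=\mu_{10}$.

\subsection{Protocols as random walks}

Suppose $\mu_{01},\mu_{10},\mu_{11}>0$, and set
\[
u_0=\frac{\mu_{01}}{\mu_{11}},\qquad v_0=\frac{\mu_{10}}{\mu_{11}},\qquad \kappa=\frac{\mu_{00}\mu_{11}}{\mu_{01}\mu_{10}}.
\]
By the rectangle property, a node is reached on input $xy$ with a probability of the form $a_xb_y$. Call a protocol \emph{positive} if all these probabilities are positive. The \emph{state} of the node is then
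\[
(u,v)=(u_0a_0/a_1,\ v_0b_0/b_1)\in Q:=(0,\infty)^2.
\]
The posterior probabilities of $11,01,10,00$ are proportional to $1,u,v,\kappa uv$.

On input $11$ the state is a martingale, in which Alice changes only $u$ and Bob changes only $v$. Conversely, if $u=q_1u_1+q_2u_2$ is a convex combination of positive numbers, Alice can \emph{split} $u$ into $u_1,u_2$. She sends $i$ with probability $q_i$ if $x=1$, and with probability $q_iu_i/u$ if $x=0$. Bob can do the same with $v$.

Let $g(z)=(1+z)\ln(1+z)-z\ln z$, with $g(0)=0$, and define
\[
F(u,v)=g(u)+vg(\kappa u)+g(v)+ug(\kappa v).
\]
This is $H(X|Y)+H(Y|X)$ for the posterior, multiplied by $1+u+v+\kappa uv$. Let $(U,V)$ be the final state and $Z$ the output. Summing over the leaves gives, with expectations taken on input $11$,
\begin{equation}\label{eq:leaves}
\cI_\mu(\pi)=\mu_{11}\bigl(F(u_0,v_0)-\Ex F(U,V)\bigr),\qquad
u_0^{1-x}v_0^{1-y}p_{xy}=\Ex[U^{1-x}V^{1-y}Z].
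\end{equation}

We put a price on errors by means of a function
\[
L(u,v)=\lambda(\tau-u-v-cuv),\qquad\lambda,\tau>0,\quad c\ge0.
\]
Define the \emph{value} of a protocol to be
\[
\val(\pi)=\lambda(\tau p_{11}-u_0p_{01}-v_0p_{10}-cu_0v_0p_{00})-\cI_\mu(\pi)/\mu_{11}.
\]
By \eqref{eq:leaves}, a positive protocol satisfies
\begin{equation}\label{eq:val}
\val(\pi)=\Ex[F(U,V)+ZL(U,V)]-F(u_0,v_0).
\end{equation}
A function on $Q$ is \emph{separately concave} if it is concave in each variable when the other is fixed. Write $z^+=\max(z,0)$. The following is the lower bound method of \cite{MI,BGPW} in these coordinates.

\begin{lemma}\label{lem:verify}
If $\Phi$ is separately concave and $\Phi\ge F+L^+$ on $Q$, then $\val(\pi)\le(\Phi-F)(u_0,v_0)$ for every protocol $\pi$.
\end{lemma}

\begin{proof}
For a positive protocol, Jensen's inequality at each node gives $\Ex\Phi(U,V)\le\Phi(u_0,v_0)$. Now use \eqref{eq:val}. On a fixed tree, $\val$ is continuous in the transition probabilities, so the general case follows by perturbing them.
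\end{proof}

\subsection{Some inequalities}

Subscripts $u,v$ denote partial derivatives. Put $S(u,v)=1+\kappa(u+v+uv)$ and
\begin{gather*}
\rho(u)=\frac\kappa{u(1+\kappa u)},\qquad
\gamma(u)=\int_u^\infty\rho(r)\,dr=\kappa\ln\Bigl(1+\frac1{\kappa u}\Bigr),\\
\sigma(u,v)=\frac1{u(1+u)}+v\rho(u)=\frac{S(u,v)}{u(1+u)(1+\kappa u)},
\end{gather*}
with $\gamma=0$ if $\kappa=0$. Differentiation gives
\[
F_{uu}=-\sigma(u,v),\quad F_{vv}=-\sigma(v,u),\quad F_{uv}=\gamma(u)+\gamma(v),\quad
\Omega(t,a)=\int_t^a(r-t)\sigma(r,t)\,dr.
\]
We also use the two means
\[
\Gamma(u,v)=\sqrt{\sigma(u,v)\sigma(v,u)},\qquad N(b,a)=\frac1{a-b}\int_b^a\sigma(r,r)\,dr,
\]
with $N(b,b)=\sigma(b,b)$. Both are symmetric, positive and smooth on $Q$. Note that $\sigma(r,r)=(\ln\psi)'(r)$ for $\psi(r)=r(1+\kappa r)/(1+r)$. Thus \eqref{eq:ode} reads
\begin{equation}\label{eq:ode2}
A'(t)\,\sigma(A(t),t)=-N(t,A(t)).
\end{equation}

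\begin{lemma}\label{lem:means}
For every $\kappa\ge0$ the following hold.
\begin{itemize}
\item[(a)] $\Gamma$ is decreasing in each variable.
\item[(b)] $N(b,a)<\Gamma(b,a)$ for $0<b<a$.
\item[(c)] $\gamma(b)\le\Gamma(b,v)$ for $0<v\le\min(b,3)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\theta=\kappa(1+u)/(1+\kappa u)$, which lies between $\kappa$ and $1$. For fixed $u$, the function $\Gamma(u,v)^2$ is a positive multiple of
\[
\frac{1+\theta v}v\cdot\frac{1+\theta v}{1+\max(1,\kappa)v}\cdot\frac1{1+\min(1,\kappa)v}.
\]
The first factor decreases in $v$ and the others do not increase.

(b) The inequality between the geometric and logarithmic means says that
\begin{equation}\label{eq:lm}
\ln z<\sqrt z-1/\sqrt z\qquad(z>1).
\end{equation}
Since $\psi(a)-\psi(b)=(a-b)S(a,b)/((1+a)(1+b))$, we get
\[
(a-b)N(b,a)=\ln\frac{\psi(a)}{\psi(b)}<\frac{\psi(a)-\psi(b)}{\sqrt{\psi(a)\psi(b)}}=(a-b)\Gamma(b,a).
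\]

(c) From $S(b,v)=(1+\kappa b)+\kappa v(1+b)$ we have $S(b,v)^2\ge4\kappa v(1+b)(1+\kappa b)$. Therefore
\[
\Gamma(b,v)^2\ge\frac{4\kappa}{b(1+v)(1+\kappa v)}\ge\frac\kappa{b(1+\kappa b)}\ge\gamma(b)^2,
\]
where the last step is \eqref{eq:lm} again.
\end{proof}

The next inequality is needed only for point-wise error.

\begin{lemma}\label{lem:quadrant}
If $0<s\le3$ and $u,v\ge s$, then
\[
F(u,v)\le F(s,s)+F_u(s,s)(u+v-2s)+\gamma(s)(u-s)(v-s).
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $p=u-s$ and $q=v-s$ are positive. Put $R(u,v)=\int_s^u(u-r)\sigma(r,v)\,dr$. Taylor's formula for the four occurrences of $g$ gives
\[
F(u,v)=F(s,s)+F_u(s,s)(p+q)+2\gamma(s)pq-R(u,v)-R(v,u).
\]
So we must prove $R(u,v)+R(v,u)\ge\gamma(s)pq$. This is clear for $\kappa=0$, so let $\kappa>0$. The function $R$ is affine in its second argument, and $R(u,s)/(u-s)$ increases with $u$. Hence
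\[
\frac{R(u,v)+R(v,u)}{pq}-\frac{R(u,u)}{p^2}-\frac{R(v,v)}{q^2}
=\Bigl(\frac{R(u,s)}p-\frac{R(v,s)}q\Bigr)\Bigl(\frac1q-\frac1p\Bigr)\ge0.
\]
It therefore suffices to prove $R(u,u)\ge\gamma(s)(u-s)^2/2$. The function $R(u,u)$ and its derivative vanish at $s$, and its second derivative is $\sigma(u,u)+2\gamma(s)-2\gamma(u)$. Thus it is enough to show
\begin{equation}\label{eq:goal}
2\gamma(u)-\gamma(s)\le\sigma(u,u)\qquad(u\ge s).
\end{equation}

Let $x=u/s\ge1$, $\theta=\kappa u/(1+\kappa u)$, and
\[
\phi(y)=\frac{y\ln y}{y-1}=\int_0^1\frac{y\,dr}{r+(1-r)y}.
\]
The function $\phi$ is increasing, it satisfies $\phi(y)=y(\phi(y)-\ln y)$, and $\phi(y)\le\sqrt y$ by \eqref{eq:lm}. We have $u\gamma(u)=\phi(\theta)$. By concavity of the logarithm,
\[
u\gamma(s)=\frac\theta{1-\theta}\ln\frac{\theta+(1-\theta)x}\theta\ge\phi(\theta)+\theta\ln x.
\]
With $y=\theta x\ge\theta$, it follows that
\[
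u\bigl(2\gamma(u)-\gamma(s)\bigr)-\theta\le\theta\bigl(\phi(\theta)-\ln y-1\bigr)
\le\frac{\phi(y)-y}x\le\frac{\sqrt y-y}x\le\frac1{4x}\le\frac1{1+u}.
\]
As $u\sigma(u,u)=\theta+1/(1+u)$, this is \eqref{eq:goal}.
\end{proof}

\section{A separately concave function and matching protocols}\label{sec:lb}

Throughout this section, either $c=0$ or $c=\kappa\le1$.

\subsection{The boundary curves}

For each $0\le v<\tau$ there are unique numbers $0<B(v)<A(v)$ such that
\begin{equation}\label{eq:strip}
L(u,v)=\int_{B(v)}^{A(v)}(r-u)\sigma(r,v)\,dr\qquad\text{for all }u.
\end{equation}
Indeed, \eqref{eq:strip} asks that $\sigma(r,v)\,dr$ have mass $\lambda(1+cv)$ and mean $r_0=(\tau-v)/(1+cv)$ on $[B,A]$. The integrals $\int_B^{r_0}(r_0-r)\sigma\,dr$ and $\int_{r_0}^A(r-r_0)\sigma\,dr$ each increase from $0$ to $\infty$, as $B$ decreases to $0$ and $A$ increases to $\infty$. So the intervals with mean $r_0$ form a continuous nested family. Their mass increases strictly from $0$ to $\infty$, which proves the claim. The Jacobian of the two moment equations has absolute value $(A-B)\sigma(A,v)\sigma(B,v)>0$, so $A$ and $B$ are smooth.

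\begin{lemma}\label{lem:slopes}
If $0<v<\tau$ and $v\le\min(B(v),3)$, then at $v$,
\[
|A'|\,\sigma(A,v)<\Gamma(A,v),\qquad |B'|\,\sigma(B,v)<\Gamma(B,v).
\]
If moreover $B(v)=v$, then $|B'(v)|<1$ and $A$ satisfies \eqref{eq:ode2} at $v$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:strip} in $v$ gives
\begin{equation}\label{eq:n}
n(u):=\lambda(1+cu)+\int_B^A(r-u)\rho(r)\,dr=-A'\sigma(A,v)(A-u)-B'\sigma(B,v)(u-B).
\end{equation}
Since $\lambda(1+cv)=\int_B^A\sigma(r,v)\,dr$ and $\sigma(r,v)+(r-v)\rho(r)=\sigma(r,r)$, we have
\[
n(u)=(A-B)N(B,A)-k(u-v),\qquad k=\int_B^A\rho(r)\,dr-\lambda c.
\]
We claim that $k\ge0$. This is clear if $c=0$. If $c=\kappa\le1$, integrate the inequality $\kappa\sigma(r,v)\le(1+\kappa v)\rho(r)$ over $[B,A]$. Also $k\le\gamma(B)\le\Gamma(B,v)$, by Lemma \ref{lem:means}(c).

As $v\le B<A$, Lemma \ref{lem:means}(a) and (b) now give
\[
\frac{n(A)}{A-B}\le\frac{n(B)}{A-B}\le N(B,A)<\Gamma(B,A)\le\min\{\Gamma(A,v),\Gamma(B,v)\}.
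\]
In the other direction, $n(B)>0$ by its definition, and so
\[
n(A)=n(B)-k(A-B)>-(A-B)\Gamma(B,v).
\]
Evaluating \eqref{eq:n} at $u=B$ and $u=A$ proves both inequalities. If $B=v$, then $\Gamma(B,v)=\sigma(B,v)$ and $n(B)=(A-B)N(v,A)$, which gives the last assertion.
\end{proof}

For the rest of the section we assume that
\begin{equation}\label{eq:cross}
B(t_0)=t_0\quad\text{for some }0<t_0<\min(\tau,3).
\end{equation}
This will be checked in both applications. By Lemma \ref{lem:slopes}, $B(v)-v$ has negative derivative at each of its zeros in $(0,3]$. Hence $t_0$ is unique, and $B(v)>v$ for $v<t_0$.

We keep $A$ and $B$ on $(0,t_0]$ and \emph{redefine them beyond $t_0$}. Put $B(v)=v$ for $v\ge t_0$. Continue $A$ from $t_0$ as the solution of \eqref{eq:ode2}. It decreases, so there is a first $t_1>t_0$ with $A(t_1)=t_1$. Put $A(v)=v$ for $v\ge t_1$. By Lemma \ref{lem:slopes}, $A$ is $C^1$ on $(0,t_1]$. It is smooth on each of $(0,t_0]$ and $[t_0,t_1]$.

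\subsection{The function}

Define
\begin{equation}\label{eq:W}
W(u,v)=W(v,u)=\int_{B(v)}^{A(v)}(r-u)^+\sigma(r,v)\,dr\qquad(u\ge v>0),
\end{equation}
and let $\Phi=F+W$. The half $u\ge v$ of $Q$ is covered by the three regions
\[
\cR_0=\{u\ge A(v)\},\qquad \cR_1=\{v\le t_0,\ v\le u\le B(v)\},\qquad \cR=\{v\le t_1,\ B(v)\le u\le A(v)\}.
\]
We have $W=0$ on $\cR_0$ and $W=L$ on $\cR_1$. On $\cR$,
\begin{equation}\label{eq:WR}
W=\int_u^{A(v)}(r-u)\sigma(r,v)\,dr,\qquad\text{and}\qquad
W-L=\int_{B(v)}^u(u-r)\sigma(r,v)\,dr\ \text{ if }v\le t_0.
\end{equation}
In particular $W_{uu}=\sigma(u,v)$ on $\cR$, so $\Phi$ is affine in $u$ there.

\begin{proposition}\label{prop:concave}
The following hold.
\begin{itemize}
\item[(1)] $\Phi$ is $C^1$ with locally Lipschitz gradient, and it is separately concave on $Q$. Moreover, $\Phi_{uu}(u,s)<0$ whenever $t_0<u<s<t_1$.
\item[(2)] For $t_0<t\le3$, both $W>L$ and $W_u>L_u$ hold at $(t,t)$.
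\item[(3)] $W\ge0$ on $Q$, and $W\ge L$ wherever $\min(u,v)\le3$.
\end{itemize}
\end{proposition}

\begin{proof}
(1) By \eqref{eq:WR}, values and gradients match along $u=A(v)$, and along $u=B(v)$ for $v\le t_0$. They match across the diagonal if $W_u=W_v$ there, computed from the side $u\ge v$. This is clear in $\cR_0$ and $\cR_1$. For $t_0\le t\le t_1$, equation \eqref{eq:ode2} gives
\begin{equation}\label{eq:fit}
W_v(t,t)=A'(A-t)\sigma(A,t)+\int_t^A(r-t)\rho(r)\,dr=-\int_t^A\sigma(r,t)\,dr=W_u(t,t).
\end{equation}
So $\Phi$ is $C^1$. Its gradient is locally Lipschitz, because it consists of finitely many pieces with locally bounded second derivatives.

It now suffices to prove $\Phi_{uu},\Phi_{vv}\le0$ almost everywhere. This gives concavity on almost every horizontal and vertical line, and then on all of them by continuity. By symmetry we may take $u\ge v$. Inside $\cR_0$ and $\cR_1$ the two derivatives are those of $F$, which are negative. On $\cR$ we have $\Phi_{uu}=0$. Hence, for fixed $v\ne t_0$, the function $\Phi_{vv}$ is affine in $u$, and we need only check it at the two ends of $[B(v),A(v)]$.

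At $u=A(v)$, \eqref{eq:WR} gives
\[
\Phi_{vv}=(A')^2\sigma(A,v)-\sigma(v,A)=\frac{(A'\sigma(A,v))^2-\Gamma(A,v)^2}{\sigma(A,v)}.
\]
This is negative by Lemma \ref{lem:slopes} if $v<t_0$, and by \eqref{eq:ode2} and Lemma \ref{lem:means}(b) if $t_0<v<t_1$. At $u=B(v)$ with $v<t_0$, the same formula holds with $B$ in place of $A$, and Lemma \ref{lem:slopes} applies again. At $u=B(v)=v$ with $t_0<v<t_1$, differentiating $\Phi_u(t,t)=\Phi_v(t,t)$ in $t$ gives $\Phi_{vv}=\Phi_{uu}=0$.

This proves separate concavity. It also shows that $\Phi_{vv}(u,v)<0$ for $t_0<v<u<A(v)$. The last assertion of (1) follows by symmetry, because $A\ge t_1$ on $[t_0,t_1]$.

(2) At $(t_0,t_0)$ we have $W=L$ and $W_u=L_u$. For $t_0<t<\min(t_1,3)$,
\[
\frac d{dt}(W_u-L_u)(t,t)=\sigma(t,t)+N(t,A)-\int_t^A\rho(r)\,dr+\lambda c>0,
\]
because $\gamma(t)\le\Gamma(t,t)=\sigma(t,t)$. For $t\ge t_1$ we have $(W_u-L_u)(t,t)=\lambda(1+ct)>0$. Finally, $\frac d{dt}(W-L)(t,t)=2(W_u-L_u)(t,t)$.

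(3) Clearly $W\ge0$. Let $u\ge v$. If $v\le t_0$, compare \eqref{eq:W} with \eqref{eq:strip}. If $t_0<v\le3$, use (2) and the convexity of $W(\cdot,v)$ on $[v,\infty)$.
\end{proof}

\subsection{The protocols}

For $t_0<s<t_1$, Figure \ref{fig:buzzer} defines a protocol $\pi_n$ that starts at the state $(s,s)$.

\begin{figure}[ht!]
\begin{framed}
Let $\eta=(s-t_0)/n$. For $t=s,s-\eta,\dots,t_0+\eta$, the current state being $(t,t)$:
\begin{itemize}
\item[(1)] Alice splits $u=t$ into $t-\eta$ and $A(t)$. In the second case, output $0$ and stop.
\item[(2)] Bob splits $v=t$ into $t-\eta$ and $A(t-\eta)$. In the second case, output $0$ and stop.
\end{itemize}
If the state $(t_0,t_0)$ is reached, output $1$.
\end{framed}
\caption{The buzzer protocol with false alarms.}\label{fig:buzzer}
\end{figure}

\begin{proposition}\label{prop:protocol}
We have $\val(\pi_n)\to W(s,s)$. More generally, for every initial state $(u_0,v_0)\in Q$ there are protocols whose values tend to $W(u_0,v_0)$.
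\end{proposition}

\begin{proof}
Every leaf of $\pi_n$ satisfies $ZL=W$. By \eqref{eq:val}, $\val(\pi_n)=\Ex\Phi(U,V)-F(s,s)$. Each of Bob's splits takes place on a segment where $\Phi$ is affine, so it preserves the expectation of $\Phi$. For Alice's split, the tangent line to $\Phi(\cdot,t)$ at $t$ agrees with $\Phi$ at $A(t)$, and is within $O(\eta^2)$ of it at $t-\eta$. Thus $\Ex\Phi(U,V)=\Phi(s,s)-O(n\eta^2)$, which proves the first claim.

For the second, assume $u_0\ge v_0$. In $\cR_0$ output $0$, and in $\cR_1$ output $1$. Otherwise, if $u_0>v_0$, Alice splits $u_0$ into $B(v_0)$ and $A(v_0)$, which preserves the expectation of $\Phi$. The state is now in $\cR_0\cup\cR_1$, where we stop as before, or of the form $(s,s)$ with $t_0<s<t_1$, where we run $\pi_n$.
\end{proof}

\section{The point-wise error}\label{sec:pt}

\subsection{A fixed distribution}

Here $c=0$, so no price is put on errors at the input $00$. Proposition \ref{prop:concave} does not give $W\ge L$ when both coordinates are large. We therefore modify $\Phi$ beyond the initial state.

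\begin{lemma}\label{lem:extend}
Suppose that $c=0$, that \eqref{eq:cross} holds, and that $t_0<s<t_1$ and $s\le3$. Then there is a continuous separately concave function $\widetilde\Phi\ge F+L^+$ on $Q$ that equals $\Phi$ wherever $\min(u,v)\le s$.
\end{lemma}

\begin{proof}
Let $a=A(s)$. For $u,v\ge s$ put
\[
T(u,v)=\Phi(u,s)+(v-s)\Phi_v(u,s),\qquad \widetilde\Phi(u,v)=\min\{T(u,v),T(v,u)\},
\]
and let $\widetilde\Phi=\Phi$ elsewhere. By \eqref{eq:WR} and \eqref{eq:ode2}, the function $\Phi_v(\cdot,s)$ has constant slope
\[
m=\gamma(a)+\gamma(s)+N(s,a)
\]
on $[s,a]$. For $u>a$ its slope is $\gamma(u)+\gamma(s)$, which is smaller and nonincreasing. So $\Phi_v(\cdot,s)$ is concave on $[s,\infty)$. It follows that $T$, and hence $\widetilde\Phi$, is separately concave on $[s,\infty)^2$.

By the separate concavity and symmetry of $\Phi$, we have $\Phi\le\widetilde\Phi\le T$ on this quadrant. Along the edge $v=s$, the functions $\Phi$ and $T$ have the same value and the same $v$-derivative, so $\widetilde\Phi$ shares both. The edge $u=s$ is symmetric. Hence $\widetilde\Phi$ is continuous and separately concave on $Q$, and $\widetilde\Phi\ge F$.

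By Proposition \ref{prop:concave}(3) and the symmetry of $F+L$, it remains to prove $T\ge F+L$. If $u\ge a$, then $L(u,v)\le L(a,s)\le W(a,s)=0$, and we are done. If $s\le u\le a$, then
\[
(T-L)(u,v)=(\Phi-L)(s,s)+(\Phi_u-L_u)(s,s)\,(u+v-2s)+m(u-s)(v-s).
\]
By Proposition \ref{prop:concave}(2), the first two coefficients are at least $F(s,s)$ and $F_u(s,s)$. Also $m\ge\gamma(s)$. Lemma \ref{lem:quadrant} gives $T-L\ge F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pt}]
\emph{Existence and uniqueness.} Note that $0<t_0<s$. For $a\ge s$, solve \eqref{eq:ode2} backwards from $A(s)=a$. The solution is decreasing in $t$, so $A(t)>t$ for $t<s$. The computation \eqref{eq:fit} shows that
\begin{equation}\label{eq:omega}
\frac d{dt}\Omega(t,A(t))=-2\int_t^{A(t)}\sigma(r,t)\,dr,\qquad
0\le\int_t^{A(t)}\sigma(r,t)\,dr\le\ln(1+1/t)+1.
\end{equation}
Since $\Omega(t,z)\to\infty$ as $z\to\infty$, uniformly for $t\in[t_0,s]$, the solution exists on all of $[t_0,s]$.

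Solutions do not cross, so the integral in \eqref{eq:norm} is a continuous and strictly decreasing function of $a>s$. It tends to $0$ as $a\to\infty$. It tends to $\infty$ as $a\downarrow s$, by monotone convergence, because the solution with $a=s$ has $A(t)-t=O(s-t)$. So exactly one $a$ satisfies \eqref{eq:norm}.

\emph{Lower bound.} Let $\mu=\mu^{\kappa,s}$, whose initial state is $(s,s)$. Take $c=0$ and define $\lambda,\tau$ by
\begin{equation}\label{eq:mult}
\lambda=\int_{t_0}^{A(t_0)}\sigma(r,t_0)\,dr,\qquad \lambda(\tau-t_0)=\int_{t_0}^{A(t_0)}r\,\sigma(r,t_0)\,dr.
\end{equation}
Then \eqref{eq:strip} holds at $v=t_0$ with $B(t_0)=t_0$, so \eqref{eq:cross} is satisfied. The curve $A$ of Section \ref{sec:lb} agrees with the present one on $[t_0,s]$, and $s<t_1$. By Lemmas \ref{lem:verify} and \ref{lem:extend}, every protocol satisfies
\begin{equation}\label{eq:linear}
\cI_\mu(\pi)/\mu_{11}\ge\lambda\bigl(\tau p_{11}-sp_{01}-sp_{10}\bigr)-W(s,s).
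\end{equation}
If $\pi$ has point-wise error at most $\epsilon$, the first term on the right is at least
\[
\lambda\bigl(\tau(1-\epsilon)-2s\epsilon\bigr)=(1-\epsilon)L(t_0,t_0)=(1-\epsilon)W(t_0,t_0).
\]
Since $W(t,t)=\Omega(t,A(t))$ on $[t_0,s]$, this is the lower bound in \eqref{eq:main}.

\emph{Upper bound.} By Proposition \ref{prop:protocol}, the protocols $\pi_n$ attain equality in \eqref{eq:linear} in the limit. On input $11$, each split at time $t$ ends the protocol with probability $\eta/(A(t)-t)+O(\eta^2)$. So \eqref{eq:norm} gives $p_{11}\to1-\epsilon$. The only leaf with output $1$ has state $(t_0,t_0)$. By \eqref{eq:leaves},
\[
p_{01}=p_{10}=\frac{t_0}s\,p_{11}\to\epsilon,\qquad p_{00}=\Bigl(\frac{t_0}s\Bigr)^2p_{11}\le p_{01}.
\]
Hence the cost of $\pi_n$ tends to \eqref{eq:main}, and its point-wise error is $\epsilon+o(1)$. With probability $o(1)$, let the players exchange their inputs instead. This brings the error down to $\epsilon$ and changes the cost by $o(1)$.
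\end{proof}

\subsection{The prior-free information complexity}

To locate a hardest distribution we need a rough upper bound.

\begin{lemma}\label{lem:rough}
For $0<\epsilon<1/2$, we have $\ln2\cdot\IC(\AND,\epsilon)\le\frac94(1-2\epsilon)^2$.
\end{lemma}

\begin{proof}
Let $q=\sqrt{1-\epsilon}$ and $q_0=\epsilon/q$. Alice sends a bit that is $1$ with probability $q$ if $x=1$, and with probability $q_0$ if $x=0$. If she sends $1$, Bob does the same. The output is $1$ if both send $1$. The point-wise error is $\epsilon$, and Bob speaks with probability at most $q$.

Let $m=(q+q_0)/2=1/(2q)$, and let $d$ be the binary divergence. Under any distribution, each bit has external cost at most the maximum of $d(z\|m)$ over $z\in\{q_0,q\}$. Put $w(z)=z(1-z)$. As $m\ge1/2$, we have $w(q)\le\min\{w(q_0),w(m)\}$. For $z\in\{q_0,q\}$, Taylor's formula and the concavity of $w$ give
\[
d(z\|m)\le(q-m)^2\int_0^1\frac{(1-\theta)\,d\theta}{(1-\theta)w(m)+\theta w(q)}\le\frac{(q-m)^2}{w(m)+w(q)}.
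\]
The second step holds because the integrand is concave in $\theta$. Since $q-m=(1-2\epsilon)/(2q)$, the total cost is at most
\[
\frac{(1+q)(1-2\epsilon)^2}{2q-1+4q^3(1-q)}.
\]
It remains to check that $14q-13+36q^3(1-q)\ge0$. This polynomial is concave on $[0.7,1]$, which contains $q$, and is positive at both endpoints.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pf}]
Let $\mu$ be a symmetric maximizer of $\IC_\mu(\AND,\epsilon)$. The maximum is positive, by \eqref{eq:var} and Pinsker's inequality at the uniform distribution. Thus $\mu_{01}>0$, since otherwise exchanging the inputs costs nothing. If $\mu_{01}\le3\mu_{11}$, then Theorem \ref{thm:pt} covers $\mu$.

Otherwise, add mass $\delta=\mu_{01}/3-\mu_{11}$ at the input $11$, and divide by $1+\delta$. The resulting distribution $\mu'$ is covered by Theorem \ref{thm:pt}, with $s=3$. Let $\pi$ have point-wise error at most $\epsilon$. The minimizers in \eqref{eq:var} for $\mu'$ include
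\[
M_1=\tfrac14P_{11}+\tfrac34P_{10},\qquad M_1'=\tfrac14P_{11}+\tfrac34P_{01}.
\]
Both are at total variation distance at least $\frac34(1-2\epsilon)$ from $P_{11}$. Separating the added mass in \eqref{eq:var} and applying Pinsker's inequality,
\[
(1+\delta)\,\cI_{\mu'}(\pi)\ge\cI_\mu(\pi)+\delta\bigl(D(P_{11}\|M_1)+D(P_{11}\|M_1')\bigr)\ge\cI_\mu(\pi)+\tfrac94\delta(1-2\epsilon)^2.
\]
By Lemma \ref{lem:rough} and the choice of $\mu$, the right side is at least $(1+\delta)\ln2\cdot\IC(\AND,\epsilon)$. So $\mu'$ is a maximizer as well.
\end{proof}

\section{The distributional error}\label{sec:dist}

For $\lambda>0$ let $\Lambda_\lambda(\mu)=\inf_\pi\bigl(\cI_\mu(\pi)+\lambda\err_\mu(\pi)\bigr)$. The function $\epsilon\mapsto\IC_\mu(\AND,\mu,\epsilon)$ is convex, nonincreasing, and zero for $\epsilon\ge1/2$. Hence, for every $\mu$ and every $\epsilon>0$,
\begin{equation}\label{eq:dual}
\ln2\cdot\IC_\mu(\AND,\mu,\epsilon)=\sup_{\lambda>0}\bigl(\Lambda_\lambda(\mu)-\lambda\epsilon\bigr).
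\end{equation}

\subsection{A fixed distribution}

\begin{proof}[Proof of Theorem \ref{thm:dist}(1)]
Take $\tau=1$ and $c=\kappa\le1$. Then
\[
\cI_\mu(\pi)+\lambda\err_\mu(\pi)=\mu_{11}(\lambda-\val(\pi)).
\]
The solution of \eqref{eq:strip} has $B(0)>0$ and $B(v)<(1-v)/(1+\kappa v)$. So \eqref{eq:cross} holds with $t_0<1/2$, and $W=W_{\kappa,\lambda}$ is defined. Since $L<0$ when $\min(u,v)>3$, Proposition \ref{prop:concave} gives $\Phi\ge F+L^+$ on all of $Q$. By Lemma \ref{lem:verify} and Proposition \ref{prop:protocol},
\begin{equation}\label{eq:Lambda}
\Lambda_\lambda(\mu)=\mu_{11}\bigl(\lambda-W_{\kappa,\lambda}(u_0,v_0)\bigr).
\end{equation}
Substitute this into \eqref{eq:dual}.
\end{proof}

\subsection{The prior-free information complexity}

\begin{proof}[Proof of Theorem \ref{thm:dist}(2)]
Fix $\lambda$. The function $\Lambda_\lambda$ is concave and is unchanged by exchanging the players. So its supremum can be taken over symmetric distributions of full support. By \eqref{eq:dual} and \eqref{eq:Lambda}, it suffices to show that on those with $\kappa>1$, it never exceeds its value at the best symmetric product distribution.

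Let $W=W_{1,\lambda}$, and let $\nu_{u,v}$ be the product distribution with initial state $(u,v)$. Then
\[
\Lambda_\lambda(\nu_{u,v})=\frac{\lambda-W(u,v)}{(1+u)(1+v)}.
\]
On the diagonal $u=v=t$ this is a $C^1$ function. It equals $\lambda(1-(1+t)^{-2})$ for $t\le t_0$, and $\lambda(1+t)^{-2}$ for $t\ge t_1$. Its maximum $\Lambda^*$ is therefore attained at some $s\in(t_0,t_1)$, where
\begin{equation}\label{eq:crit}
-W_u(s,s)=-W_v(s,s)=(1+s)\Lambda^*.
\end{equation}
Put $\ell(r)=\ln\frac r{1+r}$. For $\kappa=1$ we have $\sigma(r,t)=(1+t)\ell'(r)$. So \eqref{eq:fit}, \eqref{eq:crit} and \eqref{eq:strip} give
\begin{equation}\label{eq:ells}
\Lambda^*=\ell(A(s))-\ell(s),\qquad\lambda=\ell(A(t_0))-\ell(t_0).
\end{equation}

Consider $\pi_n$ started at $(s,s)$, and let $P$ be the law of its transcript under $\nu_{s,s}$. The numbers
\[
D(P_{xy}\|P)+\lambda\Pr[\pi_n\text{ errs on }xy]
\]
are bounded in $n$, so along a subsequence they converge to limits $e_{xy}$. For any $\mu$, the external cost in nats is at most $\sum\mu_{xy}D(P_{xy}\|P)$. Hence $\Lambda_\lambda(\mu)\le\sum\mu_{xy}e_{xy}$ for every $\mu$, with equality at $\nu_{s,s}$ by Proposition \ref{prop:protocol}. In particular,
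\[
E(u,v)=e_{11}+ue_{01}+ve_{10}+uve_{00}
\]
is at least $\lambda-W(u,v)$, with equality at $(s,s)$. By \eqref{eq:crit}, the function $E-\Lambda^*(1+u)(1+v)$ vanishes at $(s,s)$ together with its gradient. It is affine in each variable, so it equals $(e_{00}-\Lambda^*)(u-s)(v-s)$. Comparing coefficients, we obtain for every symmetric $\mu$
\[
\Lambda_\lambda(\mu)\le\Lambda^*+(e_{00}-\Lambda^*)(\mu_{00}-2s\mu_{01}+s^2\mu_{11}).
\]
The last factor is nonnegative when $\mu_{00}\mu_{11}\ge\mu_{01}^2$. It remains to prove $e_{00}\le\Lambda^*$.

At a leaf with state $(u,v)$, we have $\ln(P_{00}/P)=\ell(u)+\ell(v)-2\ell(s)$. Let $\chi(t)=\ell(A(t))+\ell(t)$. At every leaf of $\pi_n$,
\[
\ln(P_{00}/P)+\lambda Z=\chi(t)-2\ell(s)\quad\text{for some }t\in[t_0,s].
\]
For the leaf with $Z=1$, this follows from \eqref{eq:ells}, with $t=t_0$. Now $\sigma(r,r)=1/r$, so \eqref{eq:ode2} gives
\[
(1+t)\chi'(t)=1/t-N(t,A(t))>0.
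\]
Averaging over the leaves on input $00$, we conclude that $e_{00}\le\chi(s)-2\ell(s)=\Lambda^*$.
\end{proof}

\section{Consequences and examples}\label{sec:cons}

\subsection{Bounded rounds}

A protocol has $r$ rounds if every path from the root consists of at most $r$ messages, each a block of bits sent by one player. At zero error, \cite{BGPW} shows that $\AND$ needs unboundedly many rounds. This persists however close the error is to $1/2$.

\begin{corollary}\label{cor:rounds}
Let $\mu=\mu^{\kappa,s}$ and $\epsilon$ be as in Theorem \ref{thm:pt}. For every $r$ there is $\delta>0$ such that each $r$-round protocol for $\AND$ with point-wise error at most $\epsilon$ has $\IC_\mu(\pi)\ge\IC_\mu(\AND,\epsilon)+\delta$. In particular, this holds for a distribution attaining $\IC(\AND,\epsilon)$.
\end{corollary}

\begin{proof}
Use $L$ and $\widetilde\Phi$ from the proof of Theorem \ref{thm:pt}. For a positive protocol started at a state $z$, call $\widetilde\Phi(z)-\Ex[F(U,V)+ZL(U,V)]\ge0$ its \emph{loss}. If the corollary fails, perturbing the protocols gives a sequence of positive $r$-round protocols whose initial states tend to $(s,s)$ and whose losses tend to $0$. Choose $r$ minimal with this last property. We have $W(s,s)>L^+(s,s)$, by Proposition \ref{prop:concave}(2) and since $s<t_1$. Hence $r\ge1$.

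We may assume that Alice speaks first, moving her coordinate to a random $U_1$. The loss is the gap in Jensen's inequality for this message, plus the expected loss of the rest of the protocol. So both tend to $0$. The concave functions $\widetilde\Phi(\cdot,v)$ converge to $\Phi(\cdot,s)$ as $v\to s$. The limit is differentiable at $s$, so supporting lines at the initial states converge to its tangent line at $s$. By Proposition \ref{prop:concave}(1), that line lies strictly above $\Phi(\cdot,s)$ to the left of $s$. It follows that $\Pr[U_1<s-\theta]\to0$ for every $\theta>0$.

Since $U_1>0$ and $\Ex U_1\to s$, this forces $U_1\to s$ in probability. We can therefore select first messages after which the states tend to $(s,s)$ and the remaining losses tend to $0$. This contradicts the minimality of $r$. The last assertion follows from Theorem \ref{thm:pf}.
\end{proof}

\subsection{A small error}

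We use two published facts. First, $\IC_\mu(\AND,\epsilon)$ is continuous at $\epsilon=0$ \cite{BGPW,DFHL}. Second, the zero-error formula of \cite{BGPW} for symmetric $\mu$ with $\mu_{01}>0$ can be written as
\[
\ln2\cdot\IC_\mu(\AND,0)=2\mu_{01}\Bigl(g\Bigl(\frac{\mu_{11}}{\mu_{01}}\Bigr)+j\Bigl(\frac{\mu_{00}}{\mu_{01}}\Bigr)\Bigr),\qquad
j(z)=\int_0^1zy\ln\Bigl(1+\frac1{zy}\Bigr)dy.
\]
Both $g$ and $j$ are strictly concave and have infinite derivative at $0$. So the symmetric maximizer $\mu^*$ is unique and has full support. Numerically, $\mu^*_{01}\approx0.2644$ and $\mu^*_{11}\approx0.3903$. Put $C_*=\mu^*_{11}+3\mu^*_{01}\approx1.18$.

\begin{corollary}\label{cor:small}
For $\mu=\mu^{\kappa,s}$ with $\kappa>0$ and $0<s\le3$, as $\epsilon\to0$,
\[
\IC_\mu(\AND,0)-\IC_\mu(\AND,\epsilon)=(\mu_{11}+3\mu_{01}+o(1))\,h(\epsilon).
\]
Moreover, $\IC(\AND,0)-\IC(\AND,\epsilon)=(C_*+o(1))\,h(\epsilon)$.
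\end{corollary}

\begin{proof}
The estimates below are uniform on compact subsets of $\{\kappa>0,\ 0<s\le3\}$. Let $\omega=\Omega(t_0,A(t_0))=\lambda(\tau-2t_0)$. By \eqref{eq:omega}, $\Omega(t,A(t))=\omega+O(1)$ on $[t_0,s]$. The definition of $\Omega$ gives $\Omega(t,a)=(1+t)\ln(1+a)+O(1)$ for $a\ge t$ and $t\le3$. Hence
\[
\ln(1+A(t))=\frac\omega{1+t}+O(1).
\]
Now \eqref{eq:norm} forces $\omega\to\infty$, and then it gives $\epsilon=\Theta(\omega^{-1}e^{-\omega/(1+s)})$. Thus $\omega\sim(1+s)\ln(1/\epsilon)$. By \eqref{eq:mult}, $\lambda=\ln(1/\epsilon)+O(1)$.

Apply \eqref{eq:linear} to protocols with other errors. It shows that the convex function $\ln2\cdot\IC_\mu(\AND,\cdot)$ has a supporting line at $\epsilon$ of slope
\[
-\mu_{11}\lambda(\tau+2s)=-\mu_{11}\bigl(\omega+2\lambda(t_0+s)\bigr)\sim-\mu_{11}(1+3s)\ln(1/\epsilon).
\]
Integrating from $0$ proves the first claim.

Let $\mu_\epsilon$ be a maximizer given by Theorem \ref{thm:pf}. Then
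\[
\IC_{\mu^*}(\AND,\epsilon)\le\IC_{\mu_\epsilon}(\AND,\epsilon)\le\IC_{\mu_\epsilon}(\AND,0)\le\IC_{\mu^*}(\AND,0).
\]
The left side tends to the right side. By upper semicontinuity and uniqueness, $\mu_\epsilon\to\mu^*$. The first claim, applied at $\mu^*$ and uniformly at $\mu_\epsilon$, now bounds $\IC(\AND,\epsilon)$ from below and from above as required.
\end{proof}

\subsection{A large error, and the XOR function}

The last two statements have direct proofs, and are included to complete the picture. Under the uniform distribution, the posterior at a leaf is a product distribution. Write its marginals as $\Pr[X=1]=(1+\xi)/2$ and $\Pr[Y=1]=(1+\zeta)/2$. In this subsection expectations are over a uniform input. Then $\Ex\xi=\Ex\zeta=\Ex\xi\zeta=0$, and the information cost in nats is
\begin{equation}\label{eq:unif}
\cI=\Ex[K(\xi^2)+K(\zeta^2)],\qquad
K(z)=\ln2\cdot\Bigl(1-h\Bigl(\frac{1-\sqrt z}2\Bigr)\Bigr)=\sum_{k\ge1}\frac{z^k}{2k(2k-1)}.
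\end{equation}

\begin{proposition}\label{prop:large}
As $\epsilon\to0$, both $\IC(\AND,1/2-\epsilon)$ and $\IC^\ext(\AND,1/2-\epsilon)$ equal $\frac8{\ln2}\epsilon^2+O(\epsilon^3)$.
\end{proposition}

\begin{proof}
Let a randomly chosen player announce the output. It is $1$ with probability $1/2+\epsilon$ if that player holds $1$, and with probability $1/2-3\epsilon$ otherwise. The point-wise error is $1/2-\epsilon$. Both of these laws have divergence $8\epsilon^2+O(\epsilon^3)$ from their midpoint, which bounds the external cost.

Conversely, \eqref{eq:unif} gives $2\cI\ge\Ex(\xi^2+\zeta^2)=\Ex(\xi+\zeta)^2$. Hence
\[
2\epsilon\le p_{11}-\frac{p_{01}+p_{10}}2=\Ex[(\xi+\zeta+2\xi\zeta)Z]\le\tfrac12\Ex|\xi+\zeta|+\Ex|\xi\zeta|\le\sqrt{\cI/2}+\cI,
\]
and so $\cI\ge8\epsilon^2-O(\epsilon^3)$.
\end{proof}

The external case of the next statement is Problem 4 of \cite{Li}.

\begin{proposition}\label{prop:xor}
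For $0\le\epsilon\le1/2$,
\[
\IC(\XOR,\epsilon)=\IC^\ext(\XOR,\epsilon)=2-2h\Bigl(\frac{1-\sqrt{1-2\epsilon}}2\Bigr).
\]
\end{proposition}

\begin{proof}
Let each player send their input flipped with probability $p=(1-\sqrt{1-2\epsilon})/2$, and output the parity. The error is $2p(1-p)=\epsilon$, and each bit has external cost at most $1-h(p)$. Conversely, error $\epsilon$ under the uniform distribution requires $1-2\epsilon\le\Ex|\xi\zeta|\le\Ex(\xi^2+\zeta^2)/2$. Since $K$ is convex and increasing, \eqref{eq:unif} gives $\cI\ge2K(1-2\epsilon)$.
\end{proof}

\section{Discussion and open problems}\label{sec:open}

Up to negations, $\AND$ and $\XOR$ are the only two-bit Boolean functions that depend on both inputs. Theorem \ref{thm:pf} and Proposition \ref{prop:xor} thus give $\IC(f,\epsilon)$ for all such functions and all $0<\epsilon<1/2$. The following questions are not settled here.

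\medskip
{\noindent\bf Problem 1}: Determine $\IC^\ext(\AND,\epsilon)$. Our exact formulas give external information only for product distributions, and at zero error the hardest distribution is not a product \cite{BGPW}.

\medskip
{\noindent\bf Problem 2}: Treat the remaining fixed distributions. For point-wise error these are the asymmetric ones and those with $\mu_{01}>3\mu_{11}$. For distributional error the main missing case is $\kappa>1$.

\medskip
{\noindent\bf Problem 3}: At zero error, restricting to $r$ rounds costs $\Theta(1/r^2)$ \cite{BGPW}. Does the gap in Corollary \ref{cor:rounds} have the same order, and how does it depend on $\epsilon$?

\end{document}
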